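\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Location of minimizers and distance-free iteration-complexity on manifolds of non-negative curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known iteration-complexity bounds for convex minimization on complete manifolds of non-negative curvature assume that a solution exists, and they grow with its distance from the initial point. We ask whether a given manifold has room for distant solutions. The answer is governed by one angle $\Theta$, the diameter of the manifold at infinity. If $\Theta<\pi/2$, every convex function attains its minimum in one fixed ball. Started at its center, the gradient, subgradient and proximal point methods satisfy bounds that contain no unknown distance. From an arbitrary initial point, the complexity of Polyak's method is polylogarithmic in the distance, instead of quadratic. If $\Theta>\pi/2$, no deterministic first-order method has a distance-free bound. The first case occurs whenever the curvature is at least $\kappa>0$ on a ball of radius larger than $\pi/(3\sqrt\kappa)$, and this constant is sharp.\\

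\noindent{\bf Keywords:} Complexity, convex function, non-negative curvature, Polyak stepsize, Riemannian manifold.
\end{abstract}

\section{Introduction}

Bento, Ferreira and Melo \cite{BFM} proved that the Euclidean complexity bounds of the gradient and subgradient methods hold for convex functions on complete manifolds of non-negative curvature. For instance, if $f$ is $\tau$-Lipschitz and has a minimizer at distance $D$ from the initial point, the subgradient method with Polyak's stepsize reaches accuracy $\epsilon$ within $(\tau D/\epsilon)^2$ iterations. Bounds under other curvature assumptions appear in \cite{ZS,FLP1,FLP2,MRP}. All of them involve $D$ or the diameter of a domain. In negative curvature the dependence on $D$ is provably worse than in $\mathbb R^n$; see \cite{CB} and the tight bounds in \cite{Cr,Wu}.

The setting of \cite{BFM} has a special feature. The objective function is convex along every geodesic of a complete manifold whose geodesics tend to come together, and this is a strong requirement. It suggests the following question. \emph{On a given manifold of non-negative curvature, can the minimizers of a convex function be far away, and must the complexity depend on their distance?}

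The closest earlier results concern particular functions or particular manifolds. Shiohama \cite{Sh} showed that the Busemann functions of a non-negatively curved plane are exhaustions if the total curvature exceeds $\pi$, and are not if it is below $\pi$. In higher dimension, Kasue \cite{Ka} related their growth to the ideal boundary, and Kondo and Ohta \cite{KO} proved that they are exhaustions under a comparison with a model surface. Cruz Neto, Melo and Sousa \cite{CMS} related minimizers to souls in positive curvature. They deduced that a convex function on the two-dimensional paraboloid, if it has a minimizer, has one below an explicit height. We know of no such localization for all convex functions on a general manifold, nor of a study of its effect on complexity.

In this paper we answer the question by means of the angle $\Theta\in[0,\pi]$ for which large spheres have diameter asymptotic to $2\sin(\Theta/2)$ times their radius. Thus $\Theta=\pi$ for $\mathbb R^n$ and $\Theta=0$ for a paraboloid.
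\begin{itemize}
\item If $\Theta<\pi/2$, every convex function has a minimizer in one explicit ball, and its large sublevel sets are round up to a sharp factor (Theorem~\ref{th:loc}). This yields distance-free bounds for the three methods of \cite{BFM}.
\item In the same case, Polyak's method needs only $\mathcal O(\log^{j}(\tau D/\epsilon)+\tau^2/\epsilon^2)$ iterations from a point at distance $D$ from that ball, with $j$ and the constant depending only on the manifold (Theorem~\ref{th:polyak}). The method uses no information about the ball.
\item If $\Theta>\pi/2$, there is no such ball and no distance-free bound (Theorem~\ref{th:wide}). The bound $(\tau D/\epsilon)^2$ is attained, up to a constant, on surfaces with $\Theta$ arbitrarily close to $\pi/2$ (Proposition~\ref{pr:cone}).
\item For every $\Theta$, the worst case of the infimal subgradient norm of a convex $1$-Lipschitz function is exactly $\max\{0,-\cos\Theta\}$ (Theorem~\ref{th:wide}).
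\end{itemize}
The geometric step is to examine a point where $f$ is \emph{largest} on a ball. It is a global counterpart of the supporting vector argument of Alexandrov geometry, which shows that gradients vanish at a point whose space of directions has diameter at most $\pi/2$; see \cite{Pe}.

Section~\ref{sec:basic} fixes the notation and collects the geometric tools. Section~\ref{sec:loc} locates the solutions. Section~\ref{sec:comp} treats the gradient, subgradient and proximal point methods in turn, and Section~\ref{sec:final} records what remains open.

\section{Notations and basic results}\label{sec:basic}

We use standard facts from \cite{BBI,CE,Ud}. \emph{Throughout, $M$ is a connected, complete, non-compact Riemannian manifold of finite dimension at least two, with non-negative sectional curvature.} Compact manifolds are omitted because their convex functions are constant. We fix $o\in M$, put $r(p):=d(o,p)$, and write $B(p,\eta)$ for the closed ball. A vector $v\in T_pM$ is \emph{minimal} from $p$ to $q$ if $\exp_pv=q$ and $\|v\|=d(p,q)$. We need two forms of Toponogov's theorem.

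\begin{proposition}\label{pr:top}
\begin{itemize}
\item[(i)] If $u,v\in T_pM$ and $u$ is minimal, then $d(\exp_pu,\exp_pv)\le\|u-v\|$.
\item[(ii)] Let $\gamma_1,\gamma_2$ be unit speed minimal geodesics issuing from $o$. The angle $\alpha\in[0,\pi]$ defined by $d^2(\gamma_1(t_1),\gamma_2(t_2))=t_1^2+t_2^2-2t_1t_2\cos\alpha$ is non-increasing in $t_1$ and in $t_2$.
\end{itemize}
\end{proposition}

\begin{definition}
For $\rho>0$, define $\theta(\rho)\in[0,\pi]$ by
\[
\diam\{p: r(p)=\rho\}=2\rho\sin(\theta(\rho)/2),
\]
the diameter being measured in $M$. Set $\Theta:=\lim_{\rho\to\infty}\theta(\rho)$.
\end{definition}

By Proposition~\ref{pr:top}(ii), $\theta$ is non-increasing, so the limit exists, and
\begin{equation}\label{eq:ap}
d^2(p,q)\le r(p)^2+r(q)^2-2r(p)r(q)\cos\theta(\rho),\qquad r(p),\,r(q)\ge\rho .
\end{equation}
In particular, $\Theta<\pi/2$ if and only if some sphere centered at $o$ has diameter less than $\sqrt2$ times its radius.

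A function $f:M\to\mathbb R$ is \emph{convex} if it is convex along every geodesic. It is then locally Lipschitz, and
\[
\partial f(p):=\{s\in T_pM: f(\exp_pv)\ge f(p)+\langle s,v\rangle\ \text{ for all } v\in T_pM\}
\]
is a non-empty compact convex set whose support function is the directional derivative of $f$ at $p$. If $f$ is $\tau$-Lipschitz, its subgradients have norm at most $\tau$. For $s\in\partial f(p)$, $t\ge0$ and $v$ minimal from $p$ to $q$, Proposition~\ref{pr:top}(i) gives, as in \cite[Lemma 2]{BFM},
\begin{align}
d^2(\exp_p(-ts),q)&\le d^2(p,q)+2t\langle s,v\rangle+t^2\|s\|^2\label{eq:f1}\\
&\le d^2(p,q)+2t[f(q)-f(p)]+t^2\|s\|^2.\label{eq:f2}
\end{align}
The next lemma turns a ball inside a sublevel set into information on subgradients.

\begin{lemma}\label{le:ball}
Let $f$ be convex, $s\in\partial f(p)$, and $v$ minimal from $p$ to $q$. If $f\le f(p)$ on $B(q,\eta)$, then $-\langle s,v\rangle\ge\eta\|s\|$.
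\end{lemma}
\begin{proof}
Assume $s\neq0$. By Proposition~\ref{pr:top}(i), the point $x=\exp_p(v+\eta s/\|s\|)$ lies in $B(q,\eta)$. Hence $f(p)\ge f(x)\ge f(p)+\langle s,v\rangle+\eta\|s\|$.
\end{proof}

The \emph{Busemann function} of a unit speed ray $\gamma$ is the $1$-Lipschitz function $b_\gamma(p):=\lim_{t\to\infty}[t-d(p,\gamma(t))]$. The following facts are classical \cite{CG,Ka}; we include their short proofs.

\begin{lemma}\label{le:bus}
\begin{itemize}
\item[(i)] If $w$ is a limit of unit initial vectors of minimal geodesics from $p$ to $\gamma(t_j)$, with $t_j\to\infty$, then $w\in\partial b_\gamma(p)$. In particular, $b_\gamma$ is convex.
\item[(ii)] There are rays $\gamma_1,\gamma_2$ from $o$ such that $b:=b_{\gamma_1}$ satisfies $b(\gamma_1(t))=t$ and $b(\gamma_2(t))\le t\cos\Theta$ for all $t\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $w_j\to w$ be the initial vectors and $\ell_j$ the lengths. By Proposition~\ref{pr:top}(i),
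\[
b_\gamma(\exp_pv)-b_\gamma(p)\ge\lim_j\,(\ell_j-\|\ell_jw_j-v\|)=\langle w,v\rangle,
\]
which proves (i). For (ii), join $o$ by minimal geodesics to two points realizing the diameter of the sphere of radius $j$. A subsequence of these pairs converges to rays $\gamma_1,\gamma_2$. Proposition~\ref{pr:top}(ii) gives $d^2(\gamma_1(t'),\gamma_2(t))\ge t'^2+t^2-2t't\cos\Theta$. Now let $t'\to\infty$.
\end{proof}

\begin{example}[Capped cones]\label{ex:cone}
Let $0<a<\pi/2$ and let $\delta>0$ be small. Take a smooth non-increasing function $G$ equal to $1$ on $[0,a]$ and to $0$ on $[a+\delta,\infty)$. Solve $\varphi''+G\varphi=0$ with $\varphi(0)=0$, $\varphi'(0)=1$. The plane with metric $dr^2+\varphi(r)^2d\vartheta^2$ has curvature $G(r)$. Outside the cap $r\le a+\delta$ it is a flat cone
\[
d\sigma^2+\sigma^2d\psi^2,\qquad \sigma=r+\text{const},\quad \psi\in\mathbb R/2\omega\mathbb Z,\quad \omega:=\pi\varphi'(a+\delta).
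\]
Here $0<\omega<\pi\cos a$, and $\omega\to\pi\cos a$ as $\delta\to0$. Since $\omega<\pi$, the shortest segment of the cone between two points far from the cap misses the cap, and is shorter than any curve between them that meets it. Such points therefore have the same distance as in the cone. It follows that $\Theta=\omega$. It also follows that, far from the cap, the Busemann function of the meridian $\psi=\psi_1$ equals $\sigma\cos(\psi-\psi_1)+\text{const}$ for $|\psi-\psi_1|\le\omega$.
\end{example}

Our problem is
\begin{equation}\label{eq:P}
\min\{f(p):p\in M\},
\end{equation}
with $f:M\to\mathbb R$ convex and $f^*:=\inf f$. \emph{We do not assume that it has a solution, or that $f^*$ is finite.}

\section{Location of the solutions}\label{sec:loc}

We begin with a lower bound for convex functions that is valid for every value of $\Theta$. Write $c_\rho:=\max\{0,-\cos\theta(\rho)\}$.

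\begin{lemma}\label{le:max}
Let $f$ be convex, let $y$ maximize $f$ on $B(o,\rho)$, and let $s\in\partial f(y)$. Then
\begin{equation}\label{eq:max}
f(p)\ge f(y)+\|s\|\,[\,r(p)\cos\theta(\rho)-\rho\,],\qquad r(p)\ge\rho .
\end{equation}
Consequently, if $f$ is $\tau$-Lipschitz, then
\begin{equation}\label{eq:low}
f(p)\ge f(o)-\tau\rho-\tau c_\rho\,r(p),\qquad p\in M.
\end{equation}
\end{lemma}
\begin{proof}
If $s=0$, then $y$ minimizes $f$ and \eqref{eq:max} is clear. Otherwise put $\nu=s/\|s\|$, and let $v$ be minimal from $y$ to $o$. Lemma~\ref{le:ball} gives $-\langle\nu,v\rangle\ge\rho\ge\|v\|$. Hence $r(y)=\rho$ and $v=-\rho\nu$. Let $w$ be minimal from $y$ to $p$. By Proposition~\ref{pr:top}(i) and \eqref{eq:ap},
\[
r(p)^2\le\|w+\rho\nu\|^2=d^2(y,p)+2\rho\langle\nu,w\rangle+\rho^2
\le r(p)^2+2\rho\,[\,\rho-r(p)\cos\theta(\rho)+\langle\nu,w\rangle\,].
\]
Thus $\langle\nu,w\rangle\ge r(p)\cos\theta(\rho)-\rho$, and \eqref{eq:max} follows from $f(p)\ge f(y)+\langle s,w\rangle$. Since $f(y)\ge f(o)$ and $\|s\|\le\tau$, we obtain \eqref{eq:low} for $r(p)\ge\rho$. For $r(p)<\rho$ it follows from Lipschitz continuity.
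\end{proof}

When $\Theta<\pi/2$, we fix $\rho$ with $\theta(\rho)<\pi/2$ and set, for the rest of the paper,
\begin{equation}\label{eq:cR}
c:=\cos\theta(\rho)\in(0,1],\qquad R:=\rho/c .
\end{equation}
These numbers do not depend on $f$.

\begin{theorem}\label{th:loc}
Assume $\Theta<\pi/2$. For every convex function $f$ and every $p$ with $r(p)\ge R$,
\begin{equation}\label{eq:round}
f(q)\le f(p),\qquad q\in B(o,c\,r(p)).
\end{equation}
As a consequence, problem \eqref{eq:P} has a solution in $B(o,R)$.
\end{theorem}
\begin{proof}
Put $\rho'=c\,r(p)$. Then $\rho\le\rho'\le r(p)$, so $r(p)\cos\theta(\rho')\ge\rho'$. Inequality \eqref{eq:max} with radius $\rho'$ gives \eqref{eq:round}. In particular $f\ge f(o)$ outside $B(o,R)$, so a minimizer of $f$ on this compact ball solves \eqref{eq:P}.
\end{proof}

By taking $\rho$ large, $c$ can be made arbitrarily close to $\cos\Theta$. On no manifold can it exceed $\cos\Theta$, however large $R$ is. To see this, take $f=b$, $p=\gamma_2(t)$ and $q=\gamma_1(ct)$ in Lemma~\ref{le:bus}(ii).

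The hypothesis of Theorem~\ref{th:loc} can be checked from the curvature on a single ball.

\begin{corollary}\label{cr:third}
For each $a>\pi/3$ there is a constant $C(a)$, independent of the dimension, with the following property. If the sectional curvature of $M$ is at least $\kappa>0$ on $B(o,a/\sqrt\kappa)$, then $\Theta<\pi/2$, and every convex function on $M$ has a minimizer in $B(o,C(a)/\sqrt\kappa)$. For $a<\pi/3$, the same hypothesis allows convex functions that are unbounded below.
\end{corollary}
\begin{proof}
We use the generalized Toponogov theorem of \cite{IMS}. Let $\widetilde M$ be a complete rotationally symmetric plane whose curvature $G(r)$ is non-increasing, and suppose that the sectional curvatures of $M$ at each point $p$ are at least $G(r(p))$. The theorem asserts that every triangle of minimal geodesics in $M$ with a vertex at $o$ has a counterpart in $\widetilde M$, with the same side lengths and the corresponding vertex at the pole.

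Rescale so that $\kappa=1$. Let $\widetilde M$ be a capped cone with parameters $a'\in(\pi/3,\pi/2)$ and $\delta$, where $a'+\delta\le a$. The theorem gives $\theta(\rho)\le\widetilde\theta(\rho)$ for all $\rho$. Since $\widetilde\theta(\rho)\to\omega<\pi\cos a'<\pi/2$, we can choose $\rho$, depending only on $a$, with $\widetilde\theta(\rho)<\pi/2$. Theorem~\ref{th:loc} then applies with $R\le C(a):=\rho/\cos\widetilde\theta(\rho)$.

For $a<\pi/3$, a capped cone with parameter $a$ and small $\delta$ has $\Theta>\pi/2$. On it, the function of Lemma~\ref{le:bus}(ii) is unbounded below.
\end{proof}

We now turn to arbitrary $\Theta$. A \emph{deterministic first-order method} is a rule that, knowing $M$, chooses each iterate from the values and subgradients of $f$ at the preceding ones.

\begin{theorem}\label{th:wide}
Let $\mathcal F$ be the class of convex $1$-Lipschitz functions on $M$. Then
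\begin{equation}\label{eq:exact}
\sup_{f\in\mathcal F}\ \inf\{\|s\|:p\in M,\ s\in\partial f(p)\}=\max\{0,-\cos\Theta\}.
\end{equation}
Moreover, assume $\Theta>\pi/2$. Then no compact set meets all the non-empty solution sets of functions in $\mathcal F$. For every deterministic first-order method, every $N$ and every $\epsilon>0$, some $f\in\mathcal F$ that has minimizers satisfies $f(p_k)-f^*>\epsilon$ for $k=0,\dots,N$.
\end{theorem}
\begin{proof}
Let $f\in\mathcal F$, $\rho>0$ and $\mu>c_\rho$. By \eqref{eq:low}, $f+\mu r$ has a minimizer $p$, and then $f(q)\ge f(p)-\mu\,d(p,q)$ for all $q$. If $s$ is the element of least norm in $\partial f(p)$, the derivative of $f$ in the direction $-s$ is $-\|s\|^2$. Hence $\|s\|\le\mu$. Letting $\mu\downarrow c_\rho$ and $\rho\to\infty$ proves ``$\le$'' in \eqref{eq:exact}. Conversely, for $b$ as in Lemma~\ref{le:bus}(ii) and any $s\in\partial b(p)$,
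\[
t\cos\Theta\ge b(\gamma_2(t))\ge b(p)-\|s\|\,(r(p)+t).
\]
Letting $t\to\infty$ gives $\|s\|\ge-\cos\Theta$, and \eqref{eq:exact} follows.

If $\Theta>\pi/2$, then $b$ is unbounded below. For $z>0$, the function $f=\max\{b,-z\}$ has minimum $-z$, attained only at points with $r\ge z$. Finally, run the method on $b$ and choose $z$ so that $b(p_k)>\epsilon-z$ for $k\le N$. Then $f=b$ near these points, so the method produces the same iterates on $f$.
\end{proof}

At the threshold itself, $\Theta$ does not decide whether minimizers exist.

\begin{proposition}\label{pr:border}
There is a manifold with $\Theta=\pi/2$ on which one compact set contains a minimizer of every convex function. There is another on which some convex function has no minimizer.
\end{proposition}
\begin{proof}
For the first, take the product of two paraboloids. A convex function is convex in each variable. By Theorem~\ref{th:loc}, the two coordinates of any point can be moved in turn into fixed balls without increasing $f$. So the product of these balls contains a minimizer. Theorem~\ref{th:wide} then gives $\Theta\le\pi/2$, while rays in the two factors give $\Theta\ge\pi/2$.

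For the second, take $dr^2+\varphi(r)^2d\vartheta^2$ with $\varphi(r)=(r+\tanh r)/2$. Its curvature is positive, and $\Theta=\pi/2$ because $\varphi(r)/r\to1/2$. By Clairaut's relation, a geodesic arc along which $r$ increases from $\rho>0$ sweeps a polar angle of at most
\[
A(\rho)=\int_\rho^\infty\frac{\varphi(\rho)\,dr}{\varphi(r)\sqrt{\varphi(r)^2-\varphi(\rho)^2}}=\int_0^{\pi/2}\frac{d\chi}{\varphi'(r)},\qquad \varphi(r)\cos\chi=\varphi(\rho).
\]
The function $A$ is continuous, and $A<\pi$ since $\varphi'>1/2$.

Let $b$ be the Busemann function of the meridian $\vartheta=0$, let $p=(\rho,\pi)$, and let $w$ be as in Lemma~\ref{le:bus}(i). Suppose $\langle w,\partial_r\rangle\ge0$. As $r$ is strictly convex along non-radial geodesics, the initial arcs of the approximating geodesics on which $r$ decreases shrink to $p$. These geodesics eventually sweep an angle less than $\pi$ and cannot reach $\vartheta=0$, a contradiction. Hence $\langle w,\partial_r\rangle<0$ for every $\rho$, and the subgradient inequality shows that $b$ strictly decreases along $\vartheta=\pi$.

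For $0\le\lambda\le1$, the maps $(r,\vartheta)\mapsto(r,\pm\lambda|\vartheta|)$, where $|\vartheta|\le\pi$, fix the meridian $\vartheta=0$ and do not increase lengths. Therefore $b(\rho,\vartheta)\ge b(\rho,\pi)$, and $b$ has no minimizer.
\end{proof}

\section{Iteration-complexity analysis}\label{sec:comp}

Each of the following subsections treats one method. Whenever $\Theta<\pi/2$, the constants $c$ and $R$ are those of \eqref{eq:cR}, and $p^*$ denotes a solution in $B(o,R)$.

\subsection{Gradient method}

Here $f$ is convex and differentiable, and satisfies
\begin{equation}\label{eq:desc}
f(\exp_pv)\le f(p)+\langle\grad f(p),v\rangle+\tfrac L2\|v\|^2,\qquad p\in M,\ v\in T_pM .
\end{equation}
This is the only consequence of a Lipschitz gradient used in \cite{BFM}.

\medskip\noindent\fbox{\parbox{0.95\textwidth}{{\bf Gradient method.} From $p_0\in M$, iterate $p_{k+1}=\exp_{p_k}(-\grad f(p_k)/L)$.}}\medskip

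The second item below covers the threshold case, including functions without minimizers.

\begin{theorem}\label{th:grad}
Let $p_0=o$ and $N\ge1$.
\begin{itemize}
\item[(i)] If $\Theta<\pi/2$, then $f(p_N)-f^*\le LR^2/(2N)$ and $\min_{k\le N}\|\grad f(p_k)\|\le\sqrt8\,LR/N$.
\item[(ii)] If $f$ is $\tau$-Lipschitz, then for every $\rho>0$ and any value of $\Theta$,
\[
\min_{k<N}\|\grad f(p_k)\|\le2\tau c_\rho+\sqrt{2L\tau\rho/N}.
\]
As a consequence, if $\Theta\le\pi/2$, the number of iterations needed to obtain $\|\grad f(p_k)\|\le\epsilon$ is bounded in terms of $(M,o)$, $L$, $\tau$ and $\epsilon$ alone.
\end{itemize}
\end{theorem}
\begin{proof}
Theorem 2 and Corollary 2 of \cite{BFM} give the bounds in (i) with $d(p_0,p^*)$ in place of $R$, for any solution $p^*$. Theorem~\ref{th:loc} provides a solution with $d(o,p^*)\le R$.

For (ii), put $g_k=\|\grad f(p_k)\|$. We have $r(p_N)\le\sum_{k<N}g_k/L$. Hence \eqref{eq:desc} and \eqref{eq:low} give
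\[
\frac1{2L}\sum_{k<N}g_k^2\le f(o)-f(p_N)\le\tau\rho+\frac{\tau c_\rho}L\sum_{k<N}g_k .
\]
So $g_k(g_k-2\tau c_\rho)\le2L\tau\rho/N$ for some $k<N$, which implies the inequality. If $\Theta\le\pi/2$, then $c_\rho\to0$ as $\rho\to\infty$, and the last assertion follows.
\end{proof}

\subsection{Subgradient method}

We consider the exogenous rule first, and then Polyak's rule.

\medskip\noindent\fbox{\parbox{0.95\textwidth}{{\bf Subgradient method.} From $p_0\in M$, take $s_k\in\partial f(p_k)$ and iterate $p_{k+1}=\exp_{p_k}(-t_ks_k)$. If $s_k=0$, then $p_k$ is a solution and the sequence stays there.}}\medskip

When $\Theta<\pi/2$, one step length serves for all convex functions, Lipschitz or not. The proof adapts the Euclidean analysis of normalized steps in \cite[Section 3.2]{Ne}.

\begin{theorem}\label{th:exo}
Assume $\Theta<\pi/2$ and let $f$ be convex. Take $p_0=o$ and $t_k=\alpha/\|s_k\|$, with $\alpha=R/\sqrt{N+1}$. Then, for every $q$ with $r(q)\ge2R/c$,
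\[
\min_{k\le N}f(p_k)-f^*\le\frac{f(q)-f^*}{\sqrt{N+1}} .
\]
If $f$ is $\tau$-Lipschitz, the left-hand side is also at most $\tau R/\sqrt{N+1}$.
\end{theorem}
\begin{proof}
We may assume $s_k\ne0$ for $k\le N$. Let $\eta>\alpha$, and suppose that $f\le f(p_k)$ on $B(p^*,\eta)$ for all $k\le N$. Lemma~\ref{le:ball} and \eqref{eq:f1} give
\[
d^2(p_{k+1},p^*)\le d^2(p_k,p^*)-2\alpha\eta+\alpha^2<d^2(p_k,p^*)-\alpha^2 .
\]
Summing yields $0<R^2-(N+1)\alpha^2=0$, which is impossible. Letting $\eta\downarrow\alpha$, we conclude that $\min_{k\le N}f(p_k)\le f(\exp_{p^*}v)$ for some $v$ with $\|v\|\le\alpha$. This proves the second bound. The point $x=\exp_{p^*}(\sqrt{N+1}\,v)$ lies in $B(o,2R)$, so $f(x)\le f(q)$ by \eqref{eq:round}. Convexity along the geodesic from $p^*$ to $x$ gives the first bound.
\end{proof}

We now allow an arbitrary initial point. By \eqref{eq:round} and Lemma~\ref{le:ball}, far from $o$ the direction $-s_k$ makes a uniformly acute angle with the direction to $p^*$. In $\mathbb R^n$, such a condition gives linear convergence for suitably tuned geometric step lengths \cite{Go}. Polyak's steps, however, may be tiny compared with the distance to the solution, and the function values need not decrease. We show that too long a run of steps would produce too many almost orthogonal directions inside an acute cone.

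\begin{theorem}\label{th:polyak}
Assume $\Theta<\pi/2$. Put $m=\lfloor c^{-2}\rfloor+1$ and fix an integer $K>20/[c^2(c^2-1/m)]$. Let $f$ be convex and $\tau$-Lipschitz, let $p_0\in M$ be arbitrary, and take $t_k=[f(p_k)-f^*]/\|s_k\|^2$. Set $D=r(p_0)+R$. Then, for $0<\epsilon\le\tau D$, we have $f(p_N)-f^*\le\epsilon$ for some
\[
N\le(2K)^m\left\lceil\log_2\frac{8\tau D}{c\,\epsilon}\right\rceil^{2m-1}+\left(\frac{K\tau R}{\epsilon}\right)^2 .
\]
In particular, if $\Theta<\pi/4$, then $\rho$ can be chosen so that the logarithm has exponent three.
\end{theorem}
\begin{proof}
Write $F_k=f(p_k)-f^*$ and $d_k=d(p_k,p^*)$, and let $h_k=F_k/\|s_k\|$ be the length of step $k$. By \eqref{eq:f2},
\begin{equation}\label{eq:fejer}
d_{k+1}^2\le d_k^2-h_k^2 .
\end{equation}
Hence $d_k\le D$ and $F_k\le\tau D$. Put
\[
\Lambda=\left\lceil\log_2\frac{8\tau D}{c\,\epsilon}\right\rceil,\qquad Q=K\Lambda+1,\qquad n=Q(Q\Lambda)^{m-1}\le(2K)^m\Lambda^{2m-1}.
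\]
It suffices to find $k\le n$ with $F_k\le\epsilon$ or $d_k<KR$. Indeed, $F_j>\epsilon$ implies $h_j>\epsilon/\tau$. So in the second case \eqref{eq:fejer} leaves fewer than $(K\tau R/\epsilon)^2$ indices $j\ge k$ with $F_j>\epsilon$.

Suppose, on the contrary, that $F_k>\epsilon$ and $d_k\ge KR$ for all $k\le n$. Then $h_k>\epsilon/\tau$ and $d_k>\epsilon/\tau$ for these $k$. Note that $m\ge2$, $K>20/c^2$, and
\begin{equation}\label{eq:range}
(1+1/K)^{Q-1}\,\epsilon/\tau\ge2^\Lambda\epsilon/\tau\ge8D/c .
\end{equation}
A \emph{block} is a set $W$ of consecutive indices in $\{0,\dots,n-1\}$. Its \emph{length} is $H(W)=\sum_{k\in W}h_k$.

\medskip\noindent\emph{Step 1: every step moves inward.}
Let $k\le n$. We have $r(p_k)\ge d_k-R\ge R$ and $c\,r(p_k)-R\ge(c-2/K)d_k$. So \eqref{eq:round} gives $f\le f(p_k)$ on $B(p^*,(c-2/K)d_k)$. Let $v_k$ be minimal from $p_k$ to $p^*$, and put $\mu_k=-\langle s_k,v_k\rangle/\|s_k\|$. Lemma~\ref{le:ball} gives $\mu_k\ge(c-2/K)d_k$, and the subgradient inequality gives $\mu_k\ge h_k$. By \eqref{eq:f1},
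\begin{equation}\label{eq:in}
d_k-d_{k+1}\ge\frac{d_k^2-d_{k+1}^2}{2d_k}\ge h_k\,\frac{2\mu_k-h_k}{2d_k}\ge\frac c4\,h_k .
\end{equation}
In particular, every block has length at most $4D/c$.

Split $\{0,\dots,n-1\}$ into $Q$ blocks of $(Q\Lambda)^{m-1}$ indices each. One of them, $V=\{k',\dots,k''-1\}$, satisfies $d_{k'}\le(1+1/K)d_{k''}$, since otherwise \eqref{eq:range} would give $d_0>D$. By \eqref{eq:in},
\begin{equation}\label{eq:short}
H(V)\le\frac{4d_{k''}}{cK}.
\end{equation}
Thus $h_k\le4d_k/(cK)$ on $V$, and the third expression in \eqref{eq:in} yields the better estimate
\begin{equation}\label{eq:beta}
d_k-d_{k+1}\ge\beta h_k\quad(k\in V),\qquad \beta:=c-\frac4{cK}\ge\frac c2 .
\end{equation}

\medskip\noindent\emph{Step 2: nested blocks.}
Call a block $W$ \emph{anchored} if $F_k>F_{\min W}/2$ for all $k\in W$. An initial segment of an anchored block is anchored. We use two observations.
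\begin{itemize}
\item[(a)] Every block splits into at most $\Lambda$ anchored blocks. To see this, start a new block whenever $F_k$ falls to at most half of the first value of the current block, and recall that $\epsilon<F_k\le\tau D$.
\item[(b)] If a block is split into $Q$ non-empty blocks, one of them, not the first, has length at most $1/K$ times the total length of those preceding it. Otherwise the partial sums would grow by a factor larger than $1+1/K$ each time, and by \eqref{eq:range} the total length would exceed $4D/c$.
\end{itemize}
By (a), $V$ contains an anchored block $W_1$ with $Q(Q\Lambda)^{m-2}$ indices. Suppose that $i\le m-1$ and that $W_i$ is anchored with $Q(Q\Lambda)^{m-1-i}$ indices. Split it into $Q$ blocks of equal cardinality, and select one by (b). If $i<m-1$, use (a) to find in the selected block an anchored block $W_{i+1}$ with $Q(Q\Lambda)^{m-2-i}$ indices. If $i=m-1$, the selected block is a single index, and we call it $W_m$.

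We obtain anchored blocks $W_1\supset\dots\supset W_m$ contained in $V$. Put
\[
k_i=\min W_i,\qquad \bar k=k_m+1,\qquad H_i=\sum_{k=k_i}^{\bar k-1}h_k,\qquad \ell_i=d(p_{\bar k},p_{k_i}).
\]
The selection in (b), inequality \eqref{eq:beta} and the triangle inequality give
\begin{equation}\label{eq:scales}
H_i\ge KH_j\quad(i<j),\qquad 0<\beta H_i\le d_{k_i}-d_{\bar k}\le\ell_i\le H_i .
\end{equation}

\medskip\noindent\emph{Step 3: directions at $p_{\bar k}$.}
Let $e_1,\dots,e_m$ and $e$ be the unit initial vectors of minimal geodesics from $p_{\bar k}$ to $p_{k_1},\dots,p_{k_m}$ and to $p^*$, respectively. For $k\in W_i$ we have $F_{k_i}-F_k<F_k$, and $t_kF_k=h_k^2$. So \eqref{eq:f2} gives
\[
d^2(p_{k+1},p_{k_i})\le d^2(p_k,p_{k_i})+3h_k^2 .
\]
For $i<j$, sum over $k=k_j,\dots,\bar k-1$ and apply Proposition~\ref{pr:top}(i):
\[
\ell_i^2\le d^2(p_{k_j},p_{k_i})+3H_j^2\le\ell_i^2+\ell_j^2-2\ell_i\ell_j\langle e_i,e_j\rangle+3H_j^2 .
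\]
With \eqref{eq:scales}, this yields
\begin{equation}\label{eq:orth}
\langle e_i,e_j\rangle\le\frac{2H_j}{\beta^2H_i}\le\frac8{c^2K},\qquad i<j.
\end{equation}
On the other hand, \eqref{eq:scales} implies $d_{k_i}\ge d_{\bar k}+\beta\ell_i$. Hence, again by Proposition~\ref{pr:top}(i),
\[
d_{\bar k}^2+2\beta\ell_id_{\bar k}\le d_{k_i}^2\le d_{\bar k}^2+\ell_i^2-2\ell_id_{\bar k}\langle e,e_i\rangle .
\]
Since $\bar k\le k''$, inequality \eqref{eq:short} gives $\ell_i\le4d_{\bar k}/(cK)$. Therefore
\begin{equation}\label{eq:acute}
-\langle e,e_i\rangle\ge\beta-\frac{\ell_i}{2d_{\bar k}}\ge c-\frac6{cK}>0 .
\end{equation}
Applying \eqref{eq:acute} and \eqref{eq:orth} to the mean of the vectors $e_i$, we obtain
\[
c^2-\frac{12}K\le\Big(c-\frac6{cK}\Big)^2\le\Big\|\frac1m\sum_{i=1}^me_i\Big\|^2\le\frac1m+\frac8{c^2K}.
\]
Thus $c^2-1/m\le20/(c^2K)$, contradicting the choice of $K$. This proves the bound. Finally, $\theta(\rho)<\pi/4$ gives $m=2$.
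\end{proof}

Just above the threshold, the estimate $\min_{k\le N}f(p_k)-f^*\le\tau d(p_0,p^*)/\sqrt{N+1}$ of \cite[Theorem 4]{BFM} is sharp at all large distances.

\begin{proposition}\label{pr:cone}
Let $M$ be a capped cone with $\Theta>\pi/2$. For all large $N$ and $D$, there are a convex $1$-Lipschitz function with a unique minimizer $p^*$, and a point $p_0$ with $d(p_0,p^*)=D$ and $r(p_0)=\mathcal O(D)$, for which Polyak's rule gives
\[
\min_{k\le N}f(p_k)-f^*\ge\frac{D}{2\sqrt{N+1}} .
\]
\end{proposition}
\begin{proof}
Put $\psi_0=(\omega-\pi/2)/2$. In the sector $|\psi|\le\psi_0$, far from the cap, choose a Euclidean disc of radius $2D$ at distance $\mathcal O(D)$ from $o$. Let $p^*$ be its center. Use Cartesian coordinates $(x,y)$ centered at $p^*$, with the $x$-axis parallel to $\psi=0$. Define $\alpha\in(0,\pi/4)$ by $\sin2\alpha=1/\sqrt{N+1}$, so that $\alpha<\psi_0$ for large $N$.

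Let $f$ be the maximum of the Busemann functions of the four meridians $\psi=\pm\pi/2\pm\alpha$, each normalized to vanish at $p^*$. By Example~\ref{ex:cone}, $f=|x|\sin\alpha+|y|\cos\alpha$ on the disc. Hence $p^*$ is its unique minimizer. From $p_0=D(\cos\alpha,\sin\alpha)$, induction gives
\[
p_k=D\cos^k(2\alpha)\,\big(\cos\alpha,(-1)^k\sin\alpha\big),\qquad f(p_k)=D\sin(2\alpha)\cos^k(2\alpha).
\]
It remains to note that $\cos^N(2\alpha)=(1+1/N)^{-N/2}\ge1/2$.
\end{proof}

The term of order $\epsilon^{-2}$ in Theorem~\ref{th:polyak} cannot be dropped in general. Take a rotationally symmetric plane with $\Theta<\pi/2$ that is flat for $r\le1$. Let $f=\max\{|x|\sin\alpha+|y|\cos\alpha,\,3r-1\}$ on that disc and $f=3r-1$ elsewhere. This function is convex and $3$-Lipschitz, and the computation above applies with $D=1/3$.

\subsection{Proximal point method}

This method is analyzed in \cite{BFM} on Hadamard manifolds. The results of \cite{OP,MRP} admit positive curvature, in regions whose size is limited by an upper curvature bound. When $\Theta<\pi/2$, Theorem~\ref{th:loc} confines the iterates without such a bound, and a standard estimate along segments (see, for example, \cite{Ne13}) gives the rate.

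\medskip\noindent\fbox{\parbox{0.95\textwidth}{{\bf Proximal point method.} From $p_0\in M$ and parameters $\lambda_k>0$, let $p_{k+1}$ be any minimizer of $f+\frac{\lambda_k}2d^2(p_k,\cdot)$.}}\medskip

\begin{theorem}\label{th:prox}
Assume $\Theta<\pi/2$, let $f$ be convex, and take $p_0=o$. The method is well defined and, for every $N\ge1$,
\[
f(p_N)-f^*\le\frac{8R^2}{\sum_{k<N}1/\lambda_k}.
\]
As a consequence, if $\lambda_k\le\lambda$ for all $k$, then $\lceil8\lambda R^2/\epsilon\rceil$ iterations give accuracy $\epsilon$ for every convex function on $M$.
\end{theorem}
\begin{proof}
The subproblems have solutions because $f$ is continuous and bounded below. For each $k$, either $p_k=o$ or $f(p_k)<f(o)$. So $r(p_k)<R$ by \eqref{eq:round}, and $d(p_k,p^*)\le2R$.

Put $F_k=f(p_k)-f^*$, $T_k=\sum_{i<k}1/\lambda_i$ and $u=1-(T_k/T_{k+1})^2$. Then $u\le2/(\lambda_kT_{k+1})$. Compare $p_{k+1}$ with the point at fraction $u$ of a minimal geodesic from $p_k$ to $p^*$. This gives $F_{k+1}\le(1-u)F_k+2\lambda_ku^2R^2$, and hence
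\[
T_{k+1}^2F_{k+1}\le T_k^2F_k+8R^2/\lambda_k .
\]
Summing over $k<N$ gives $T_N^2F_N\le8R^2T_N$, which proves both assertions.
\end{proof}

\section{Final remarks}\label{sec:final}

On a complete manifold of non-negative curvature with $\Theta<\pi/2$, the existence of a solution and a bound on its distance follow from the geometry alone. When $\Theta>\pi/2$, both must be assumed. Three questions remain. At $\Theta=\pi/2$, Theorems~\ref{th:wide} and~\ref{th:grad} settle approximate stationarity, but we have no criterion separating the two behaviors of Proposition~\ref{pr:border}. We do not know the optimal exponent of the logarithm in Theorem~\ref{th:polyak}. Finally, Proposition~\ref{pr:cone} concerns capped cones only, and it would be interesting to identify all manifolds on which Polyak's method depends quadratically on the initial distance.

\end{document}
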